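# A Short Derivation of the Factored BFGS Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H=LL^T$ with $L$ nonsingular, and let $y^Ts>0$. Dennis and Schnabel showed that a suitable Broyden update of $L$ is a factor of the BFGS update of $H$, and that the BFGS update is positive definite and maps $s$ to $y$. We prove their theorem in full by splitting Broyden's update into two terms whose cross products are zero. The proof uses no inverse, determinant, Cholesky factorization or change of basis, and it replaces the usual cancellation of outer products by a one-line identity. The same splitting solves their least-change procedure and gives short proofs of their DFP and projected BFGS factorizations, each under its curvature condition.

## 1. Introduction and Background

A secant method for minimization keeps a symmetric positive definite approximation $H\in R^{n\times n}$ to the Hessian. After a step $s\ne0$ that changes the gradient by $y$, it replaces $H$ by a member of

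$$Q(y,s)=\{A\in R^{n\times n}: As=y\}.$$

When $y^Ts>0$, the usual choice is the BFGS update (see [5], [10])

$$H_+=H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{y^Ts}. \tag{1.1}$$

Dennis and Schnabel [6, Theorem 2.2] obtained (1.1) by applying Broyden's rank-one update [2] to a factor $L$ of $H=LL^T$. Their theorem says that $Q(y,s)$ has a symmetric positive definite member exactly when $y^Ts>0$. It also says that (1.1) is then such a member and equals $J_+J_+^T$, where

$$J_+=L+\frac{(y-\alpha Hs)(L^Ts)^T}{\alpha\, s^THs},\qquad \alpha=\pm\sqrt{\frac{y^Ts}{s^THs}}. \tag{1.2}$$

Their proof finds (1.2) by substitution in a vector equation. It leaves the reader to check that $J_+J_+^T$ equals (1.1) and that $J_+$ is nonsingular. Done directly, the first check produces eight outer products of $y$ and $Hs$, six of which cancel. The second follows from the determinant formula for a rank-one correction. The product form of Brodlie, Gourlay and Greenstadt [1] and the normalized form used by Gill and Leonard [7] arrange the algebra differently, but they too write the new factor as the old one with a correction.

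Positive definiteness alone has a well-known short proof, in which the update or its inverse is written as a projected matrix plus a rank-one term. See Nocedal and Wright [10, Section 6.1], Curtis, Robinson and Zhou [4, Appendix B], and Pavon [11]. That argument exhibits a factor with $n+1$ columns, so the assertion about the square factor (1.2) still has to be checked.

Our proof rests on the orthogonal projector that is already present in Broyden's formula. The ingredients have precedents. Writing Broyden's update with this projector is standard in local convergence theory ([3], [5]). Powell [12] updates a factor of $H^{-1}$ by first rotating it so that one column is parallel to $s$, and our projector does the work of such a rotation. Factors of the inverse block BFGS update made of an obliquely projected term and a low-rank term appear in Gratton, Sartenaer and Tshimanga [9] and in Gower, Goldfarb and Richtárik [8, equation (9)]. These factored updates are the closest work we know. Our contribution is only the proof, in which one splitting settles every part of the Dennis–Schnabel theorem. We have not seen it in print, although an argument this elementary may be known informally.

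Section 2 contains the proof and compares it with the earlier ones. Sections 3 and 4, which the main result does not need, apply the method to the DFP and projected BFGS updates.

## 2. The BFGS from a Splitting of Broyden's Update

For $v\neq0$, let $P=I-vv^T/v^Tv$. Then $P=P^T=P^2$, and the null space of $P$ consists of the multiples of $v$. Broyden's update of $L$ into $Q(y,v)$ can be written in two ways:

$$J_+=L+\frac{(y-Lv)v^T}{v^Tv}=LP+\frac{yv^T}{v^Tv}. \tag{2.1}$$

Thus $J_+$ maps $v$ to $y$ and agrees with $L$ on vectors orthogonal to $v$. The second form gives the one identity we need.

**Lemma 2.1:** Let $L\in R^{n\times n}$ and $y,v\in R^n$, with $v\ne0$. Then (2.1) satisfies

$$J_+J_+^T=LPL^T+\frac{yy^T}{v^Tv}=LL^T-\frac{(Lv)(Lv)^T}{v^Tv}+\frac{yy^T}{v^Tv}. \tag{2.2}$$

**Proof:** We have $PP^T=P$, and the cross terms vanish because $Pv=0$. ∎

**Theorem 2.2** (Dennis and Schnabel)**:** Let $L\in R^{n\times n}$ be nonsingular, $H=LL^T$, and $y,s\in R^n$, with $s\neq0$. Then $Q(y,s)$ has a symmetric positive definite member if and only if $y^Ts>0$. In that case, for either sign in (1.2), $J_+J_+^T$ is such a member and equals the BFGS update (1.1).

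**Proof:** If $A\in Q(y,s)$ is positive definite, then $y^Ts=s^TAs>0$.

Conversely, let $y^Ts>0$ and put $v=\alpha L^Ts$. Then $Lv=\alpha Hs$ and $v^Tv=\alpha^2s^THs=y^Ts$. With these values, (2.1) is (1.2) and (2.2) is (1.1).

Since $PL^Ts=0$, the second form of (2.1) gives $J_+^Ts=v$. Hence $J_+J_+^Ts=J_+v=y$.

Finally, if $J_+x=0$, then $v^Tx=s^TJ_+x=0$, so $Lx=J_+x=0$ and $x=0$. Thus $J_+$ is nonsingular, and $J_+J_+^T$ is symmetric positive definite. ∎

The proof in [6] also explains where (1.2) comes from, by means of the following procedure.

**BFGS Procedure**

1. For each $v\ne0$, take $J_+$ to minimize the Frobenius distance $\|J_+-L\|_F$ over $Q(y,v)$.
2. Keep those $v$ for which $J_+^Ts=v$.

The splitting recovers this explanation as well.

**Proposition 2.3:** Under the hypotheses of Theorem 2.2, the procedure has a solution if and only if $y^Ts>0$. Its outputs are then exactly the matrices (1.2).

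**Proof:** Let $J_+$ be (2.1) and let $X\in Q(y,v)$. The rows of $X-J_+$ are orthogonal to $v$, and the rows of $J_+-L$ are multiples of $v^T$. Therefore

$$\|X-L\|_F^2=\|X-J_+\|_F^2+\|J_+-L\|_F^2,$$

so (2.1) is the unique result of step 1. For step 2, the splitting gives

$$J_+^Ts=PL^Ts+\frac{y^Ts}{v^Tv}\,v. \tag{2.3}$$

The first term is orthogonal to $v$. Hence the sum equals $v$ if and only if $PL^Ts=0$ and $v^Tv=y^Ts$. Since $L^Ts\ne0$, these conditions say that $v=\alpha L^Ts$ with $\alpha\neq 0$ and $\alpha^2s^THs=y^Ts$. ∎

The treatment of step 1 is the classical least-change property of Broyden's update [5], proved here for completeness. The savings are in the other steps.

| Step | Route of [6], with its checks completed | Here |
|---|---|---|
| $y^Ts>0$ is necessary | A lemma based on the Cholesky factorization | $y^Ts=s^TAs$, as remarked in [6, Section 1] |
| Finding $v$ | Find its direction, substitute back, solve for $\alpha$ | Read off the two components of (2.3) |
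| $J_+J_+^T$ equals (1.1) | Expand into eight outer products and cancel six | $Pv=0$ |
| $J_+$ is nonsingular | A determinant formula, or a separate definiteness proof for (1.1) | A null vector of $J_+$ is a null vector of $L$ |

The comparison with the projection arguments in [4], [10] and [11] is similar. To reach Theorem 2.2 from them, one must rewrite the update as a sum of two semidefinite terms and, separately, verify its square factor. In (2.2) these are the same step. The factored updates in [8], [9] and [12] concern $H_+^{-1}$, so that route needs an inversion to return to (1.1) and (1.2).

## 3. The DFP from an Oblique Splitting

Let $y^Ts>0$ and $E=I-ys^T/y^Ts$. Then $E^Ts=0$, and the null space of $E$ consists of the multiples of $y$. The DFP update, in its usual product form [10], is

$$H_+=EHE^T+\frac{yy^T}{y^Ts}. \tag{3.1}$$

Its factor in [6, Theorem 2.3] also splits into two terms with zero cross products. With $s$ and $y$ interchanged, the splitting below is the one-column case of the factor in [8].

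**Theorem 3.1** (Dennis and Schnabel)**:** Let $L$ be nonsingular, $H=LL^T$, and $y^Ts>0$. Let $\beta$ be either square root of $y^Ts/y^TH^{-1}y$, and put

$$v=\beta L^{-1}y,\qquad J_+=L+\frac{y(v-L^Ts)^T}{y^Ts}.$$

Then $J_+J_+^T$ equals (3.1) and is a symmetric positive definite member of $Q(y,s)$.

**Proof:** Since $v^Tv=y^Ts$, we have

$$J_+=EL+\frac{yv^T}{v^Tv}.$$

From $ELv=\beta Ey=0$ it follows that $J_+v=y$ and that $J_+J_+^T$ equals (3.1). From $E^Ts=0$ it follows that $J_+^Ts=v$, so $J_+J_+^Ts=y$.

If $J_+x=0$, then $v^Tx=s^TJ_+x=0$, and hence $ELx=0$. So $Lx$ is a multiple of $y$, which makes $x$ a multiple of $v$. As $v^Tx=0$, we get $x=0$. Thus $J_+$ is nonsingular. ∎

## 4. The Projected BFGS from the Same Identity

Lemma 2.1 holds for every nonzero $v$, so it also yields the projected update of [6, Theorem 4.5]. We treat the case in which the factor is real, and we add a criterion for positive definiteness.

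**Theorem 4.1:** Let $L$ be nonsingular, $H=LL^T$, and $y\in R^n$. Let $s_1,\dots,s_m$ satisfy $s_i^THs_j=\delta_{ij}$, and let $s$ lie outside their span. Put

$$p=\sum_{i=1}^m(s^THs_i)s_i,\qquad \bar s=s-p,\qquad \bar y=y-Hp.$$

Assume $s^T\bar y>0$, let $\alpha$ be either square root of $s^T\bar y/\bar s^TH\bar s$, and define

$$J_+=L+\frac{(\bar y-\alpha H\bar s)(\alpha L^T\bar s)^T}{s^T\bar y},\qquad H_+=J_+J_+^T.$$

Then

$$H_+=H-\frac{H\bar s\bar s^TH}{\bar s^TH\bar s}+\frac{\bar y\bar y^T}{s^T\bar y}, \tag{4.1}$$

$H_+s=y$, and $(J_+-L)L^Ts_i=0$ for every $i$. For each $i$ with $(y-Hs)^Ts_i=0$, we have $H_+s_i=Hs_i$. Finally, $H_+$ is positive definite if and only if $\bar y^T\bar s\ne0$.

**Proof:** Put $v=\alpha L^T\bar s$, so that $v^Tv=s^T\bar y$. Then $J_+$ is (2.1) with $\bar y$ in place of $y$, and (2.2) is (4.1).

By construction, $\bar s^THs_i=0$ for every $i$, and $\bar y-H\bar s=y-Hs$. The first relation gives $v^TL^Ts_i=0$, so $(J_+-L)L^Ts_i=0$. It also gives $\bar s^THs=\bar s^TH\bar s$. Applying (4.1) to $s$ and to $s_i$, we obtain

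$$H_+s=Hs-H\bar s+\bar y=y,\qquad (H_+-H)s_i=\frac{\bar y^Ts_i}{s^T\bar y}\,\bar y=\frac{(y-Hs)^Ts_i}{s^T\bar y}\,\bar y.$$

For the last assertion, (2.2) gives

$$x^TH_+x=\|PL^Tx\|_2^2+\frac{(\bar y^Tx)^2}{s^T\bar y}.$$

The first term vanishes exactly on the multiples of $\bar s$. So the sum is positive for all $x\ne0$ exactly when $\bar y^T\bar s\neq0$. ∎

The last condition is not automatic. For $L=I$, $m=1$, $s_1=(1,0)^T$, $s=(1,1)^T$ and $y=(2,0)^T$, both $y^Ts$ and $s^T\bar y$ are positive, but $H_+=\operatorname{diag}(2,0)$. This is consistent with [6, Theorem 4.5], which asserts that $J_+$ is real but does not assert that it is nonsingular.
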